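\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\kb}[2]{\lvert #1\rangle\langle #2\rvert}

\begin{document}

\title{R\'enyi's axioms and monotonicity under noise\\ imply quantum data processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'enyi derived his divergences from six axioms, and their data-processing inequality is a consequence of these axioms. M\"uller-Lennert, Dupuis, Szehr, Fehr and Tomamichel carried the axioms over to operators and asked whether this consequence survives. We show that it fails at every positive order, and that one further requirement restores it: the divergence must not increase when both states are mixed with the same third state. For functionals of positive definite matrices that satisfy R\'enyi's axioms in all finite dimensions, at any order $\alpha\in(0,\infty)$ including $\alpha=1$, this requirement is equivalent to monotonicity under all quantum channels. So is monotonicity under the projective measurements that test for a single pure state. If the functional is differentiable, data processing reduces to one operator inequality between its first derivatives.
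\end{abstract}

\section{Introduction}

A divergence is useful in information theory largely because no processing of the data can increase it. R\'enyi~\cite{renyi} did not have to postulate this. His axioms describe how a divergence behaves on independent experiments and on exclusive alternatives. They lead to an explicit formula, and data processing follows from the formula.

M\"uller-Lennert \emph{et al.}~\cite{mldsft} stated the same axioms for operators when they introduced the sandwiched R\'enyi divergence. For operators the axioms have many solutions, so there is no formula to appeal to. The authors showed that, for any solution, data processing is equivalent to a joint convexity or concavity property. They left open whether the axioms imply it. The standard proofs of such properties treat one family of functionals at a time, using trace inequalities or complex interpolation adapted to that family.

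We identify what is missing from the axioms. Consider the channels
\begin{equation}\label{eq:noise}
 \rho\longmapsto(1-t)\rho+t\omega ,
\end{equation}
which with probability $t$ replace the system by a fixed state $\omega$. They are closed under composition, and they merely shrink the difference of two states by a scalar factor. In particular they cannot implement a measurement or discard a subsystem. Nevertheless they decide data processing for all channels. The following statements concern functionals of positive definite matrices that satisfy R\'enyi's axioms in all finite dimensions, at an order $\alpha\in(0,\infty)$.

\begin{itemize}
\item \emph{Noise implies data processing}: If the functional does not increase under the channels~\eqref{eq:noise}, then it does not increase under any channel. Data processing thus follows from axioms that do not mention complete positivity.

\item \emph{A first-order criterion}: If the functional is differentiable, data processing is equivalent to one inequality for its gradient. Joint convexity, by contrast, is a condition on second derivatives. For the usual relative entropy the gradient in question is controlled by the operator concavity of the logarithm.

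\item \emph{Necessity}: At every order there is a solution of the six axioms that violates data processing. At least for $\alpha\in(\frac12,1)$, it is also not enough to take $\omega$ maximally mixed in~\eqref{eq:noise}.
\end{itemize}

\paragraph*{Related work:}
Data processing for the relative entropy goes back to Lieb~\cite{lieb} and Lindblad~\cite{lindblad}. It was proved for the Petz divergences in~\cite{petz86}, for the sandwiched ones in~\cite{mldsft,wwy,franklieb,beigi}, and for the $\alpha$-$z$ family in its full range by Zhang~\cite{zhang}. Audenaert and Datta~\cite{ad} verified R\'enyi's axioms for the $\alpha$-$z$ family in a larger range. A negative answer to the literal question of~\cite{mldsft} is therefore implicit in the literature for $\alpha>\frac12$, $\alpha\neq1$. Our main contribution is the positive statement.

Characterizations of quantum divergences usually assume data processing~\cite{matsumoto,gourtom,haapasalo}. The most complete one is due to Roy~\cite{roy}. He describes all additive and monotone extensions of each classical R\'enyi divergence to faithful states, in terms of limits of interpolation constructions. Our theorem derives the monotonicity assumed there, and its proof does not use that classification. Its closest precedents are of an infinitesimal or one-variable kind: Petz's description of monotone metrics by operator monotone functions~\cite{petz96}, and the fact that operator monotone functions on the half-line are operator concave~\cite{bhatia}.

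Several tools are borrowed. Schur--Weyl duality reduces tensor powers to polynomial dimension~\cite{hayashi,yce}, and tensor powers are a familiar way to remove losses from inequalities (see, e.g.,~\cite{aubrun}). At order one we raise the success probability of a transformation by means of approximate matrix units. Roy~\cite[Sec.~5]{roy} uses a strategy of this kind to pass from orders above one to order one, for functionals known to obey data processing. We build the matrix units from Chebyshev polynomials, as is done for approximate ground-state projectors~\cite{aklv}.

\paragraph*{Outline:}
Section~\ref{sec:axioms} lists the axioms and Section~\ref{sec:results} states the results. The proofs are collected in Section~\ref{sec:proofs}.

\section{R\'enyi's Axioms and a Noise Axiom}\label{sec:axioms}

All Hilbert spaces are finite-dimensional, logarithms are natural, and a channel is a completely positive trace-preserving map. A \emph{pair} $X=(\rho,\sigma)$ consists of two positive definite operators on the same space, with arbitrary traces. We consider real functionals $D(X)=D(\rho\|\sigma)$ on all pairs. On this domain the axioms of~\cite{mldsft} are as follows.

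\begin{enumerate}
\item[(I)] \textbf{Continuity:} $D$ is continuous in each dimension.
\item[(II)] \textbf{Unitary invariance:} $D(U\rho U^\dagger\|U\sigma U^\dagger)=D(\rho\|\sigma)$.
\item[(III)] \textbf{Normalization:} $D(1\|\frac12)=\log2$.
\item[(IV)] \textbf{Order:} $D(\rho\|\sigma)\geq0$ when $\rho\geq\sigma$, and $D(\rho\|\sigma)\leq0$ when $\rho\leq\sigma$.
\item[(V)] \textbf{Additivity:} $D(\rho\otimes\rho'\|\sigma\otimes\sigma')=D(\rho\|\sigma)+D(\rho'\|\sigma')$.
\item[(VI)] \textbf{Mean:} For some continuous strictly monotone $g$, the quantity $\Tr[\rho]\,g(D(\rho\|\sigma))$ is additive over direct sums whose two total traces are at most one.
\end{enumerate}

R\'enyi's argument~\cite{renyi} gives $D(a\|b)=\log(a/b)$ for scalars. It also shows that, up to an affine change, $g$ is one of the increasing functions
\[
 g_\alpha(x)=\frac{e^{(\alpha-1)x}-1}{\alpha-1}\quad(\alpha\neq1),\qquad g_1(x)=x .
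\]
By (V) we have $D(a\rho\|b\sigma)=D(\rho\|\sigma)+\log(a/b)$, so the restriction on the traces in (VI) can be dropped. In~\cite{mldsft} continuity is also required at singular $\rho$, which excludes $\alpha\leq0$. We simply assume $\alpha>0$.

\begin{defi}[R\'enyi Functional]
A \emph{R\'enyi functional of order $\alpha\in(0,\infty)$} is a functional that satisfies (I)--(VI) with $g=g_\alpha$. It \emph{satisfies data processing} if $D(\Phi(\rho)\|\Phi(\sigma))\leq D(\rho\|\sigma)$ for every pair and every channel $\Phi$ whose outputs on that pair are positive definite.
\end{defi}

We add one requirement.

\begin{enumerate}
\item[(VII)] \textbf{Noise:} For all positive definite states $\rho,\sigma$, all states $\omega$ and all $t\in[0,1)$,
\[
 D\big((1-t)\rho+t\omega\,\big\|\,(1-t)\sigma+t\omega\big)\leq D(\rho\|\sigma).
\]
\end{enumerate}
Since the channels~\eqref{eq:noise} can be composed, it makes no difference to demand this only for pure $\omega$ and small $t$.

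\section{Overview of Results}\label{sec:results}

\subsection{Noise Implies Data Processing}

A \emph{pure-state test} is a channel $\rho\mapsto P\rho P+(\id-P)\rho(\id-P)$, where $P$ is a projection of rank one.

\begin{thm}[Data Processing]\label{thm:main}
For a R\'enyi functional $D$ of any order $\alpha\in(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(1)] $D$ satisfies the noise axiom (VII).
\item[(2)] $D$ does not increase under pure-state tests.
\item[(3)] $D$ satisfies data processing.
\end{enumerate}
\end{thm}

The obstacle to proving $(1)\Rightarrow(2)$ is that noise does not remove the coherence between the two outcomes of a test. We add a large amount of noise to the tested vector and then take $n$ copies. To leading order the coherence is confined to the symmetric subspace, while $n-1$ copies of the remaining block appear outside that subspace and carry no coherence. This argument is the same at every order.

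To reach (3) we compress tensor powers to polynomial dimension. For $\alpha\neq1$, estimates that lose a power of the dimension then suffice. At order one such a loss would multiply the divergence itself, and we need a postselection that succeeds with probability close to one.

The conclusion extends to singular states.

\begin{cor}\label{cor:singular}
Let $D$ be a R\'enyi functional satisfying (VII). For arbitrary states $\rho,\sigma$, the limit $\lim_{\xi\searrow0}D(\rho+\xi\id\|\sigma+\xi\id)$ exists in $[0,\infty]$, and it does not increase under any channel.
\end{cor}

Theorem~\ref{thm:main} also places every solution of (I)--(VII) among the functionals classified in~\cite{roy}.

\subsection{A First-Order Criterion}

To a R\'enyi functional we associate
\begin{equation}\label{eq:f}
 f(\rho,\sigma):=\Tr[\rho]\,g_\alpha\big(D(\rho\|\sigma)\big).
\end{equation}
By~\cite[Prop.~1]{mldsft}, data processing is equivalent to the joint convexity of $f$ on states. Gradients below are taken with respect to the trace inner product.

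\begin{thm}[Gradient Criterion]\label{thm:gradient}
A differentiable R\'enyi functional of order $\alpha\in(0,\infty)$ satisfies data processing if and only if
\begin{equation}\label{eq:gradient}
 \nabla_\rho f(\rho,\sigma)+\nabla_\sigma f(\rho,\sigma)\leq0
\end{equation}
holds as an operator inequality at every pair.
\end{thm}

For example, let $f(\rho,\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$, and let $\mathcal L_\sigma$ be the derivative of the logarithm at $\sigma$. This map is self-adjoint and $\mathcal L_\sigma(\sigma)=\id$. Hence~\eqref{eq:gradient} reads
\[
 \log\rho\leq\log\sigma+\mathcal L_\sigma(\rho-\sigma),
\]
which says that the logarithm lies below its tangent. Theorem~\ref{thm:gradient} turns this into the monotonicity of the relative entropy, and thus into strong subadditivity.

\subsection{The Noise Axiom Is Needed}

\begin{prop}\label{prop:counter}
For every $\alpha\in(0,\infty)$ there is a R\'enyi functional of order $\alpha$ that violates data processing. It can be chosen to extend continuously to all nonzero $\rho\geq0$ and all $\sigma>0$.
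\end{prop}

\begin{prop}\label{prop:white}
For every $\alpha\in(\frac12,1)$ there is a R\'enyi functional of order $\alpha$ that satisfies (VII) for maximally mixed $\omega$ and violates data processing.
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Operations on pairs, and inequalities between pairs, are understood componentwise. For an operator $\delta$ we write $X+\delta=(\rho+\delta,\sigma+\delta)$, and a scalar $\xi$ in this position stands for $\xi\id$. The function~\eqref{eq:f} is continuous and unitarily invariant, and it satisfies
\[
 f(X\oplus X')=f(X)+f(X'),\qquad f(tX)=tf(X),\qquad f(\omega,\omega)=0 .
\]
On scalars, $f(a,b)=b\,\varphi(a/b)$, where $\varphi(c)=(c^\alpha-c)/(\alpha-1)$ for $\alpha\neq1$ and $\varphi(c)=c\log c$ for $\alpha=1$. The function $\varphi$ is convex, with $\varphi(0)=\varphi(1)=0$ and $\varphi'(1)=1$. In particular $f(a,b)\geq a-b$. Rescaling the first argument gives
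\begin{equation}\label{eq:scale}
 f(c\rho,\sigma)=c^\alpha f(\rho,\sigma)+\varphi(c)\Tr\rho .
\end{equation}
Data processing means $f(\Phi(X))\leq f(X)$, and it suffices to prove it for pairs of states.

For $\alpha\neq1$ we also use
\[
 Q(X):=\Tr[\rho]\,e^{(\alpha-1)D(X)}=\Tr\rho+(\alpha-1)f(X).
\]
This quantity is positive, homogeneous of degree one, additive over direct sums and multiplicative over tensor products.

The first lemma extends (VII) to noise with an arbitrary likelihood ratio.

\begin{lem}\label{lem:noise}
Assume (VII). For every pair, every $\delta\geq0$ and every $c\geq0$,
\begin{align}
 f(\rho+c\delta,\sigma+\delta)&\leq f(\rho,\sigma)+\varphi(c)\Tr\delta,\label{eq:R}\\
 f(\rho,\sigma)&\geq\Tr\rho-\Tr\sigma.\label{eq:klein}
\end{align}
In particular, $f(X+\delta)\leq f(X)$, and $f$ is decreasing in $\sigma$. If $\alpha<1$, then $Q$ is increasing in both arguments.
\end{lem}

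\begin{proof}
Let $c>0$ and $\delta\neq0$. For large $N$, the pair $Y=X\oplus(cN-\Tr\rho,\,N-\Tr\sigma)$ has traces $cN$ and $N$. Apply (VII) to its normalization, with $\omega=(\delta\oplus0)/\Tr\delta$ and $t=\Tr\delta/(N+\Tr\delta)$. The output is the normalization of the pair $Y'$ obtained by adding $(c\delta,\delta)$ to the first block of $Y$. Both $Y$ and $Y'$ have trace ratio $c$, so $D(Y')\leq D(Y)$. Equivalently, $f(Y')\leq(1+\Tr\delta/N)f(Y)$. Cancelling the scalar block gives
\[
 f(\rho+c\delta,\sigma+\delta)-f(\rho,\sigma)\leq\frac{f(Y)}{N}\Tr\delta .
\]
Since $f(Y)/N\to\varphi(c)$, this proves~\eqref{eq:R}. The case $c=0$ follows by continuity.

Next let $t\to1$ in (VII), with $\omega>0$. This shows that $D\geq0$ on states. Hence $f(\rho,\sigma)\geq f(\Tr\rho,\Tr\sigma)$, which gives~\eqref{eq:klein}.

For $\alpha<1$, inequality~\eqref{eq:R} implies $Q(\rho+c\delta,\sigma+\delta)\geq Q(\rho,\sigma)$. Taking $c=0$ gives monotonicity in $\sigma$. Replacing $\delta$ by $\delta/c$ and letting $c\to\infty$ gives monotonicity in $\rho$.
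\end{proof}

\subsection{From Noise to Pure-State Tests}

\begin{proof}[Proof of $(1)\Rightarrow(2)$ in Theorem~\ref{thm:main}]
Let $E$ be a pair on $\HH\oplus\C e$, where $e$ is a unit vector. Denote its diagonal blocks by $X=(\rho,\sigma)$ and $(a,b)$. We must show that
\begin{equation}\label{eq:test}
 f(E)\geq f(X)+f(a,b).
\end{equation}
By~\eqref{eq:scale}, this inequality is unaffected if the first member of $E$ is rescaled. We may therefore assume $a=b$, so that $f(a,b)=0$.

Put $P=\kb ee$ and $Z=E-aP$. For $N\geq a$ let $E_N=Z+NP$. By Lemma~\ref{lem:noise}, $f(E_N)$ decreases in $N$ and is at least $\Tr\rho-\Tr\sigma$. It thus has a finite limit $\Delta\leq f(E)$, and it remains to show that $\Delta\geq f(X)$.

Let $G_N=E_N/N$. Both traces of $G_N$ tend to one, and $Nf(G_N)\to\Delta$. Since $g_\alpha(0)=0$ and $g_\alpha'(0)=1$, also $ND(G_N)\to\Delta$. For fixed $n\geq2$, additivity then gives
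\begin{equation}\label{eq:ncopies}
 \lim_{N\to\infty}Nf(G_N^{\otimes n})=n\Delta .
\end{equation}

The pair $G_N^{\otimes n}$ commutes with permutations. It is therefore a direct sum $S_N\oplus T_N$ of a pair on the symmetric subspace and a pair on its orthogonal complement. Expand
\[
 G_N^{\otimes n}=P^{\otimes n}+\frac1N\sum_{j=1}^nP^{\otimes(j-1)}\otimes Z\otimes P^{\otimes(n-j)}+O(N^{-2}).
\]
The first member of $Z$ is $\rho+\kb ye+\kb ey$ for some $y\in\HH$, and the second has the same form with $\sigma$ in place of $\rho$. In the sum over $j$, the off-diagonal terms connect $e^{\otimes n}$ with
\[
 \sum_{j=1}^ne^{\otimes(j-1)}\otimes y\otimes e^{\otimes(n-j)}.
\]
Both vectors are symmetric, so these terms do not contribute to $T_N$. Neither does $P^{\otimes n}$. The remaining terms of order $1/N$ act as $X\otimes\id_n$ on
\[
 \bigoplus_{j=1}^ne^{\otimes(j-1)}\otimes\HH\otimes e^{\otimes(n-j)}\;\cong\;\HH\otimes\C^n .
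\]
The symmetric part of this space is $\HH\otimes\C(1,\dots,1)$, and the rest of it is orthogonal to the symmetric subspace. Consequently
\[
 \Tr S_N=(1,1)+\tfrac1N(\Tr\rho,\Tr\sigma)+O(N^{-2}),\qquad NT_N\longrightarrow(X\otimes\id_{n-1})\oplus0 .
\]

By~\eqref{eq:klein}, $\liminf Nf(S_N)\geq\Tr\rho-\Tr\sigma$. The limit of $NT_N$ is singular, so we use the noise axiom once more before applying continuity. For $\xi>0$,
\[
 Nf(T_N)\geq f(NT_N+\xi)\longrightarrow(n-1)f(X+\xi).
\]
Letting $\xi\to0$ and comparing with~\eqref{eq:ncopies}, we find
\[
 n\Delta\geq(n-1)f(X)+\Tr\rho-\Tr\sigma .
\]
Divide by $n$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of $(2)\Rightarrow(1)$ in Theorem~\ref{thm:main}]
Let $X$ be a pair on $\HH$, let $u\in\HH$ be a unit vector, and let $s>0$. Rotate the pair $X\oplus(N,N)$ on $\HH\oplus\C e$ in the plane of $u$ and $e$, by the small angle $\theta$ with $N\sin^2\theta=s$. As $N\to\infty$, the block on $\HH$ tends to $X+s\kb uu$. The two entries of the scalar block tend to infinity and differ by $O(1/N)$, so its value of $f$ tends to zero. Thus~\eqref{eq:test} gives $f(X+s\kb uu)\leq f(X)$. By iteration, $f(X+\delta)\leq f(X)$ for all $\delta\geq0$.

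Testing for each vector of a basis in turn gives $f(X)\geq\sum_if(\rho_{ii},\sigma_{ii})\geq\Tr\rho-\Tr\sigma$. Hence $f(X)\geq0$ for pairs of states, and
\begin{equation}\label{eq:back}
 f\big((1-t)X+t\omega\big)\leq(1-t)f(X)\leq f(X).\qedhere
\end{equation}
\end{proof}

We record a consequence for postselection.

\begin{lem}\label{lem:contraction}
Assume (VII). Let $X$ be a pair on $\HH$, let $K\colon\HH\to\HH'$ be a contraction, and let $\xi>0$. Then $X_1=KXK^\dagger+\xi(\id-KK^\dagger)$ is a pair, and
\begin{align*}
 Q(X_1)&\leq Q(X)+\xi\dim\HH'&&\text{if }\alpha>1,\\
 f(X_1)&\leq f(X)+\Tr\sigma+\xi\dim\HH'&&\text{if }\alpha=1.
\end{align*}
\end{lem}

\begin{proof}
Dilate $K$ to a unitary $U\colon\HH\oplus\HH'\to\HH'\oplus\HH$. Then $X_1$ is the block on $\HH'$ of $U(X\oplus\xi)U^\dagger$. Remove the other dimensions one at a time by~\eqref{eq:test}. Each removed scalar block $(a,b)$ contributes $Q(a,b)>0$ in the first case, and $f(a,b)\geq-b$ in the second.
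\end{proof}

\subsection{Compressed Tensor Powers and Orders \boldmath$\alpha\neq1$}\label{sec:compress}

Let $X$ be a pair on $\C^d$. Schur--Weyl duality~\cite{fh} gives
\[
 (\C^d)^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes\C^{m_\lambda},\qquad A^{\otimes n}=\bigoplus_\lambda\pi_\lambda(A)\otimes\id ,
\]
where the $\pi_\lambda$ are irreducible representations of $GL_d$. The permutation-invariant operators form a space of dimension $\sum_\lambda(\dim V_\lambda)^2\leq(n+1)^{d^2}$. Put
\[
 X_\lambda=(\rho_\lambda,\sigma_\lambda)=m_\lambda\pi_\lambda(X),\qquad X^{[n]}=\bigoplus_\lambda X_\lambda .
\]
The pair $X^{[n]}$ has the same traces as $X^{\otimes n}$. By homogeneity and additivity over direct sums, it also has the same value of $f$. Hence $D(X^{[n]})=nD(X)$.

Now let $X'=\Phi(X)$ be a pair on $\C^{d'}$. Define a channel $\Phi_n$ as follows: measure $\lambda$, append the maximally mixed state on $\C^{m_\lambda}$, apply $\Phi^{\otimes n}$, measure the label $\mu$ of the output, and discard its multiplicity space. Then
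\[
 \Phi_n\big(X^{[n]}\big)=X'^{[n]} .
\]
Because of the two measurements, we can choose Kraus operators for $\Phi_n$ that each map a single $V_\lambda$ to a single $V'_\mu$. At most $(n+1)^{d^2+d'^2}$ of them are needed.

\begin{proof}[Proof of $(1)\Rightarrow(3)$ in Theorem~\ref{thm:main} for $\alpha\neq1$]
We first prove bounds that depend on the dimension. Let $\Psi$ be a channel on $\HH$ with Kraus operators $K_1,\dots,K_r$, and suppose that $Y$ and $\Psi(Y)$ are pairs.

Let $\alpha>1$. The row $K=(K_1,\dots,K_r)$ satisfies $K(Y\otimes\id_r)K^\dagger=\Psi(Y)$ and $\|K\|^2=\|\Psi(\id)\|\leq\dim\HH$. Applying Lemma~\ref{lem:contraction} to $K/\|K\|$ and letting $\xi\to0$ gives
\[
 Q(\Psi(Y))\leq r\dim\HH\cdot Q(Y).
\]

Let $\alpha<1$, and let $V$ be the Stinespring isometry with environment $\C^r$. Averaging over the $r^2$ Weyl unitaries of the environment shows that $VYV^\dagger\leq r\,\Psi(Y)\otimes\id_r$. For small $\xi>0$ we thus have
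\[
 VYV^\dagger+\xi(\id-VV^\dagger)\leq(r+1)\,\Psi(Y)\otimes\id_r .
\]
The left side is unitarily equivalent to $Y\oplus\xi$. Since $Q$ is increasing by Lemma~\ref{lem:noise},
\[
 Q(Y)\leq r(r+1)\,Q(\Psi(Y)).
\]

Apply these bounds with $\Psi=\Phi_n$ and $Y=X^{[n]}$. They compare $Q(X)^n$ with $Q(X')^n$ up to a factor that is polynomial in $n$. Taking $n$-th roots and letting $n\to\infty$ gives $D(X')\leq D(X)$ in both cases.
\end{proof}

\subsection{Order One}

Throughout this subsection $\alpha=1$ and (VII) holds. We first bound the effect of a postselection that almost always succeeds.

\begin{lem}\label{lem:almost}
Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be pairs with $\Tr\rho=\Tr\rho'=1$, $\Tr\sigma\leq1$ and $\sigma'\geq e^{-L}\id$, where $L\geq0$. Suppose that a contraction $K$ satisfies
\[
 K\rho K^\dagger\leq\rho',\qquad K\sigma K^\dagger\leq\sigma',\qquad\Tr[K\rho K^\dagger]\geq1-\varepsilon .
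\]
Then $D(\rho'\|\sigma')\leq D(\rho\|\sigma)+\varepsilon L+3$.
\end{lem}

\begin{proof}
Let $X_1=(\rho_1,\sigma_1)$ be as in Lemma~\ref{lem:contraction}, and put $\delta=\rho'+\xi-\rho_1$. Then $0\leq\delta\leq(1+\xi)\id$ and $\Tr\delta\leq\varepsilon+O(\xi)$. For small $\xi$ we have $\sigma_1+e^{-L}\delta\leq3\sigma'$. Use that $f$ is decreasing in its second argument, and then~\eqref{eq:R} with $c=e^L$:
\[
 f(\rho'+\xi,3\sigma')\leq f(\rho_1+\delta,\sigma_1+e^{-L}\delta)\leq f(X_1)+L\Tr\delta .
\]
Lemma~\ref{lem:contraction} and the limit $\xi\to0$ give $D(\rho'\|\sigma')-\log3\leq D(\rho\|\sigma)+1+\varepsilon L$.
\end{proof}

A single Kraus operator of $\Phi_n$ may succeed only with polynomially small probability. To improve on it, we need to move between the likely eigenvectors of $\rho_\lambda$ at little cost to $\sigma_\lambda$. For an operator $B$ from the space of a pair $(\rho_1,\sigma_1)$ to the space of a pair $(\rho_2,\sigma_2)$, define
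\[
 \|B\|_\rho=\|\rho_2^{-1/2}B\rho_1^{1/2}\|,\qquad\|B\|_\sigma=\|\sigma_2^{-1/2}B\sigma_1^{1/2}\| .
\]
These norms are submultiplicative. The bound $\|B\|_\sigma^2\leq\gamma$ is equivalent to $B\sigma_1B^\dagger\leq\gamma\sigma_2$, and likewise for $\|B\|_\rho$.

\begin{lem}[Approximate Matrix Units]\label{lem:units}
Fix $\varepsilon>0$ and a pair of states on $\C^d$ such that $\rho$ has simple spectrum. For every $n$ and $\lambda$ there is a projection $\Pi_\lambda$ on $V_\lambda$ that commutes with $\rho_\lambda$ and has the following properties. All implied constants depend only on $\rho$, $\sigma$ and $\varepsilon$.
\begin{enumerate}
\item[(a)] We have $\Tr[\Pi_\lambda\rho_\lambda]\geq(1-\varepsilon)\Tr\rho_\lambda$. The rank of $\Pi_\lambda$ is $O(1)$, and so is the ratio of any two eigenvalues of $\rho_\lambda$ on its range.
\item[(b)] For all unit vectors $\psi,\chi$ in the range of $\Pi_\lambda$ there is an operator $B_{\psi\chi}$ on $V_\lambda$ with
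\[
 \big\|B_{\psi\chi}-\kb\psi\chi\big\|+\big\|B_{\psi\chi}-\kb\psi\chi\big\|_\rho\leq e^{-\Omega(n^{1/4})},\qquad\|B_{\psi\chi}\|_\sigma\leq e^{O(n^{3/4})}
\]
for large $n$, where the weighted norms refer to $X_\lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
The case $d=1$ is trivial. Otherwise write $\rho=\diag(p_1,\dots,p_d)$ with $p_1>\dots>p_d$. For a matrix $A$, let $J(A)$ be the action on $V_\lambda$ of $\sum_j\id^{\otimes(j-1)}\otimes A\otimes\id^{\otimes(n-j)}$. We have $\|J(A)\|\leq n\|A\|$ and
\[
 \sigma_\lambda^{-1/2}J(A)\sigma_\lambda^{1/2}=J(\sigma^{-1/2}A\sigma^{1/2}),
\]
and the same holds for $\rho$. For fixed $A$, all three norms of $J(A)$ are therefore $O(n)$.

We use the following standard facts~\cite{fh}. Let $F_i=J(\kb{i+1}{i})$. The space $V_\lambda$ has a highest-weight unit vector $v$, which is annihilated by every $F_i^\dagger$. It is spanned by the vectors $Fv$, where $F$ runs over words in the $F_i$. The words of length $s$ span the eigenspace for the eigenvalue $s$ of
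\[
 M=J\big(\diag(0,1,\dots,d-1)\big)-\nu\id ,
\]
where $\nu\in[0,dn]$ is chosen so that $Mv=0$. Thus $M$ has integer spectrum in $[0,dn]$ and kernel $\C v$. By the Poincar\'e--Birkhoff--Witt theorem, the eigenvalue $s$ has multiplicity at most $(s+1)^{d^2}$.

(a) The operator $M$ commutes with $\rho_\lambda$, and $v$ is an eigenvector of $\rho_\lambda$. Applying $F_i$ multiplies an eigenvalue of $\rho_\lambda$ by $p_{i+1}/p_i$. Let $\theta<1$ be the largest of these ratios, and choose $\ell$ with $\sum_{s>\ell}(s+1)^{d^2}\theta^s\leq\varepsilon$. The spectral projection $\Pi_\lambda$ of $M$ for $[0,\ell]$ satisfies (a).

(b) Choose a basis of the range of $\Pi_\lambda$ among the vectors $Fv$ with $F$ of length at most $\ell$. Its Gram matrix has integer entries, because the commutators $[F_i^\dagger,F_j]$ act on each $Fv$ by an integer. This matrix has size $O(1)$, entries of modulus at most $n^{2\ell}$, and determinant at least one. By Cramer's rule, the entries of its inverse are bounded by $n^{O(1)}$. Hence every unit vector in the range of $\Pi_\lambda$ can be written as $\psi=R_\psi v$, where $R_\psi$ is a combination of these words with coefficients bounded by $n^{O(1)}$. All three norms of $R_\psi$ and $R_\psi^\dagger$ are then at most $n^{O(1)}$.

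Let $T_k$ be the Chebyshev polynomial of degree $k=\lceil n^{3/4}\rceil$, and put
\[
 q(x)=T_k\Big(1+\frac{1-x}{dn}\Big)\Big/\,T_k\Big(1+\frac1{dn}\Big).
\]
Then $q(0)=1$. We have $|T_k|\leq1$ on $[-1,1]$, and $T_k(1+y)\geq\frac12(1+\sqrt{2y})^k$ for $y\geq0$. Therefore
\[
 \big\|q(M)-\kb vv\big\|\leq e^{-\Omega(n^{1/4})}.
\]
This difference commutes with $\rho_\lambda$, so the same bound holds for $\|\cdot\|_\rho$.

The operator $A=\id+(\id-M)/(dn)$ has $\|A\|_\sigma=O(1)$. The Chebyshev recursion gives $\|T_k(A)\|_\sigma\leq(2\|A\|_\sigma+1)^k$, and thus $\|q(M)\|_\sigma\leq e^{O(k)}$. Since $R_\psi\kb vvR_\chi^\dagger=\kb\psi\chi$, the operator $B_{\psi\chi}=R_\psi\,q(M)R_\chi^\dagger$ has the required properties.
\end{proof}

\begin{proof}[Proof of $(1)\Rightarrow(3)$ in Theorem~\ref{thm:main} for $\alpha=1$]
Let $X=(\rho,\sigma)$ and $X'=\Phi(X)=(\rho',\sigma')$ be pairs of states. By continuity we may assume that $\rho$ and $\rho'$ have simple spectra. To arrange this, first perturb $\rho$, and then add to the output of $\Phi$ a little noise that commutes with $\rho'$ and has simple spectrum.

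Choose $C$ such that all four states are at least $e^{-C}\id$, and fix $\varepsilon\in(0,\frac14)$. We show that $\Delta:=D(X')-D(X)$ is at most $10C\varepsilon$, which proves the claim. We may assume $\Delta>6C\varepsilon$.

\emph{Step 1: choosing one Kraus operator.} Let $K_1,\dots,K_r$ be the Kraus operators of $\Phi_n$ from Section~\ref{sec:compress}, so that $r\leq n^{O(1)}$. Let $\Pi_\lambda$ and $\Pi'_\mu$ be the projections of Lemma~\ref{lem:units} for $X$ and $X'$. If $K_s$ maps $V_\lambda$ to $V'_\mu$, put
\[
 w_s=\Tr[K_s\rho_\lambda K_s^\dagger],\qquad\tilde w_s=\Tr[\Pi'_\mu K_s\Pi_\lambda\rho_\lambda K_s^\dagger],\qquad\Delta_s=D(X'_\mu)-D(X_\lambda).
\]
The $w_s$ form a probability distribution whose marginals on $\lambda$ and $\mu$ are $\Tr\rho_\lambda$ and $\Tr\rho'_\mu$. Axiom (VI) therefore gives $\sum_sw_s\Delta_s=n\Delta$. Since $e^{-Cn}\sigma_\lambda\leq\rho_\lambda\leq e^{Cn}\sigma_\lambda$, and similarly for the output, (IV) gives $|\Delta_s|\leq2Cn$.

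By Lemma~\ref{lem:units}(a), we have $0\leq\tilde w_s\leq w_s$ and $\sum_s\tilde w_s\geq1-2\varepsilon$. The indices with $\tilde w_s\geq\varepsilon/r$ thus have total probability at least $1-3\varepsilon$. One of them satisfies
\begin{equation}\label{eq:gain}
 D(X'_\mu)-D(X_\lambda)\geq n(\Delta-6C\varepsilon).
\end{equation}
Fix this index and write $K$ for its Kraus operator. The traces of $\rho_\lambda$ and $\rho'_\mu$ lie in $[\varepsilon/r,1]$. The operator $K$ is a contraction and $KX_\lambda K^\dagger\leq X'_\mu$, so all three of its norms are at most one. Moreover, $\|\Pi'_\mu K\Pi_\lambda\|^2\geq\varepsilon/r$. Hence there are unit vectors $\chi$ and $\chi'$ in the ranges of $\Pi_\lambda$ and $\Pi'_\mu$ with
\[
 \beta:=\langle\chi'|K|\chi\rangle\geq\sqrt{\varepsilon/r}.
\]

\emph{Step 2: matrix units between the two blocks.} Let $\tau$ and $\tau'$ be the normalizations of $\rho_\lambda$ and $\rho'_\mu$. From now on the weighted norms refer to $(\tau,\sigma_\lambda)$ and $(\tau',\sigma'_\mu)$, which changes them by at most a polynomial factor.

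Let $\psi_1,\dots,\psi_a$ be an orthonormal eigenbasis of $\tau$ in the range of $\Pi_\lambda$, with eigenvalues $t_j$. Define $\psi'_1,\dots,\psi'_b$ and $t'_i$ in the same way for $\tau'$. The sums $t=\sum_jt_j$ and $t'=\sum_it'_i$ lie in $[1-\varepsilon,1]$. With the operators of Lemma~\ref{lem:units}(b), put
\[
 B_{ij}=\beta^{-1}B_{\psi'_i\chi'}\,K\,B_{\chi\psi_j}.
\]
Exact matrix units in place of the outer factors would give $\kb{\psi'_i}{\psi_j}$. These exact units have $\|\cdot\|_\rho=O(1)$ by Lemma~\ref{lem:units}(a), and the approximation errors decay faster than any power of $n$. Thus
\begin{equation}\label{eq:cross}
 \big\|B_{ij}-\kb{\psi'_i}{\psi_j}\big\|+\big\|B_{ij}-\kb{\psi'_i}{\psi_j}\big\|_\rho=o(1),\qquad\|B_{ij}\|_\sigma\leq e^{o(n)} .
\end{equation}

\emph{Step 3: a swap with an ancilla.} Define states $\omega=\diag(t'_i/t')$ on $\C^b$ and $\omega'=\diag(t_j/t)$ on $\C^a$. By Lemma~\ref{lem:units}(a), their dimensions and the norms of their inverses are $O(1)$. Consider the following maps from $V_\lambda\otimes\C^b$ to $V'_\mu\otimes\C^a$:
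\[
 W_0=\sum_{i,j}\kb{\psi'_i}{\psi_j}\otimes\kb ji,\qquad W=(1-\varepsilon)\sum_{i,j}B_{ij}\otimes\kb ji .
\]
The map $W_0$ is a partial isometry, and
\[
 W_0(\tau\otimes\omega)W_0^\dagger=\frac t{t'}\,\Pi'_\mu\tau'\otimes\omega'\leq\frac1{1-\varepsilon}\,\tau'\otimes\omega' .
\]
The left side has trace $t\geq1-\varepsilon$. It follows from~\eqref{eq:cross} that, for large $n$, the map $W$ is a contraction with
\begin{gather*}
 W(\tau\otimes\omega)W^\dagger\leq\tau'\otimes\omega',\qquad\Tr[W(\tau\otimes\omega)W^\dagger]\geq1-4\varepsilon,\\
 W(\sigma_\lambda\otimes\omega)W^\dagger\leq\gamma\,\sigma'_\mu\otimes\omega',
\end{gather*}
where $1\leq\gamma\leq e^{o(n)}$.

Apply Lemma~\ref{lem:almost} to the pairs $(\tau\otimes\omega,\sigma_\lambda\otimes\omega)$ and $(\tau'\otimes\omega',\gamma\sigma'_\mu\otimes\omega')$, with $L=Cn+O(1)$. The ancillas do not change $D$. The normalizations contribute $O(\log n)$, and $\gamma$ contributes $o(n)$. We obtain
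\[
 D(X'_\mu)-D(X_\lambda)\leq4C\varepsilon n+o(n).
\]
Together with~\eqref{eq:gain}, this gives $\Delta\leq10C\varepsilon$.
\end{proof}

The implication $(3)\Rightarrow(1)$ is immediate, so Theorem~\ref{thm:main} is proved.

\subsection{Singular States and the Gradient Criterion}

\begin{proof}[Proof of Corollary~\ref{cor:singular}]
Let $X=(\rho,\sigma)$ consist of two possibly singular states. By Lemma~\ref{lem:noise}, $f(X+\xi)$ is nonnegative and increases as $\xi\searrow0$. This gives the existence of the limit.

Let $\Phi$ be a channel. The complement of the support of $\Phi(\id)$ contributes zero to $f(\Phi(X)+\xi)$, so we may assume $\Phi(\id)>0$. Continuity, Lemma~\ref{lem:noise} and Theorem~\ref{thm:main} then give
\[
 f(\Phi(X)+\xi)=\lim_{\eta\searrow0}f\big(\Phi(X+\eta)+\xi\big)\leq\lim_{\eta\searrow0}f(X+\eta).
\]
Now let $\xi\searrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
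Inequality~\eqref{eq:gradient} holds at every pair exactly when $f(X+\delta)\leq f(X)$ for all pairs $X$ and all $\delta\geq0$. By Lemma~\ref{lem:noise}, data processing implies this.

Conversely, assume that it holds, and let $X$ be a pair of states. Then
\[
 f(X)\geq f(X+N)=Nf(X/N+1).
\]
As $N\to\infty$, the right side tends to the derivative of $f$ at $(\id,\id)$ in the direction $X$. By unitary invariance, this derivative has the form $u\Tr\rho+v\Tr\sigma=u+v$. It vanishes because $f(t\id,t\id)=0$. Thus $f(X)\geq0$, and~\eqref{eq:back} gives (VII). Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Define $D$ through
\begin{align*}
 Q(\rho,\sigma)&=\Tr\big[\rho^{\alpha/2}(\rho^a\sigma\rho^a)^{1-\alpha}\big],\quad a=\tfrac{\alpha}{4(1-\alpha)},&&\text{if }\alpha<1,\\
 f(\rho,\sigma)&=2\Tr[\rho\log\rho]-\Tr\big[\rho\log(\rho^{1/2}\sigma\rho^{1/2})\big]&&\text{if }\alpha=1,\\
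 Q(\rho,\sigma)&=\Tr\big[(\rho^{1/4}\sigma^{\frac{1-\alpha}{2\alpha}}\rho^{1/4})^{2\alpha}\big]&&\text{if }\alpha>1.
\end{align*}
The first two are the geodesic functionals of Capel and Costa Rico~\cite{capel}, continued to negative values of their parameter. The third is the $\alpha$-$z$ functional with $z=2\alpha$.

Axioms (I)--(III), (V) and (VI) hold by inspection. Operator monotonicity of the relevant powers and of the logarithm~\cite{bhatia} shows that $D$ is decreasing in $\sigma$. Since $D(\rho\|\rho)=0$, this gives (IV). Continuity at singular $\rho$ is clear for $\alpha\neq1$. For $\alpha=1$ it follows from the identity
\[
 \Tr\big[\rho\log(\rho^{1/2}\sigma\rho^{1/2})\big]=\Tr\big[\sigma^{-1}\varphi(\sigma^{1/2}\rho\sigma^{1/2})\big],\qquad\varphi(x)=x\log x .
\]

Let $P$ project onto $(1,1)/\sqrt2$. For $\alpha\geq1$ take $\rho=P$ and $\sigma=\diag(1-s,s)$ with $s\to0$, and measure in the standard basis. If $\alpha=1$, the divergence is $\log2$ before the measurement and tends to infinity after it. If $\alpha>1$, then $Q$ is asymptotic to $2^{-2\alpha}s^{1-\alpha}$ before and to $2^{-\alpha}s^{1-\alpha}$ after.

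For $\alpha<1$, the function $Q$ is continuous on all positive semidefinite arguments, and
\[
 Q\big(\diag(1,s),P\big)=2^{\alpha-1}(1+s^{2a+\alpha/2})(1+s^{2a})^{-\alpha}.
\]
For small $s>0$ this is less than its value at $s=0$. Thus $Q$ is not increasing in $\rho$, and (VII) fails by Lemma~\ref{lem:noise}.

In all three cases the violation persists at nearby positive definite arguments.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:white}]
Let $p=\alpha/(1-\alpha)>1$, and put
\[
 A=(\rho^{p/2}\sigma\rho^{p/2})^{1-\alpha},\qquad B=(\sigma^{1/2}\rho^p\sigma^{1/2})^{1-\alpha},\qquad Q=\Tr A=\Tr B .
\]
This is the $\alpha$-$z$ functional with $z=1-\alpha$, and it satisfies (I)--(VI) as above. As $\sigma$ tends to a pure state $\kb uu$, it tends to $\langle u|\rho^p|u\rangle^{1-\alpha}$. Since $x^p$ is not operator monotone, $Q$ is not increasing in $\rho$. By Lemma~\ref{lem:noise}, data processing fails.

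In dimension $d$, put $x=(\det\rho/\det\sigma)^{1/d}$. Both $A$ and $B$ have determinant $(\det\rho)^\alpha(\det\sigma)^{1-\alpha}$. Two applications of the arithmetic--geometric mean inequality give
\[
 \frac{\mathrm d}{\mathrm ds}\Big|_{s=0}Q(X+s)=\alpha\Tr[\rho^{-1}A]+(1-\alpha)\Tr[\sigma^{-1}B]\geq d\big(\alpha x^{\alpha-1}+(1-\alpha)x^\alpha\big)\geq d .
\]
Integrating, $Q\big((1-t)X+t/d\big)\geq(1-t)Q(X)+t$. For states, H\"older's inequality gives $Q(X)\leq1$, so the right side is at least $Q(X)$. This is (VII) for $\omega=\id/d$.
\end{proof}

\end{document}
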